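\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{crl}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xortree}{\mathtt{XOR\_TREE}}
\newcommand{\xormmap}{\mathtt{XOR\_MMAP}}

\title{Solving Multi-Stage Marginal MAP Problems with NP Oracles\\ and the Optimal Number of Replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential decision-making under uncertainty leads to multi-stage Marginal MAP problems, in which maximization and summation alternate $r$ times. An NP oracle can approximate such a problem if its query contains many replicates of the model. We determine how many, including the leading constant. With $m$ binary decision variables per stage, approximation ratio $\alpha$ takes exactly $(1+o(1))(m\ln 2)^r/q$ replicates, where $q$ is the number that a product of $r$ independent standard exponential variables exceeds with probability $\alpha$. The upper bound is attained by $\xortree$, a single optimization with parity constraints. The lower bound holds for every black-box algorithm, even with $2^{o(m)}$ adaptive queries. In particular, for any fixed number of stages, the cost of relative error $\varepsilon$ is nearly linear in $1/\varepsilon$. We also determine the cost of removing only some of the stages. A black-box simulation of an $r$-round public-coin interactive proof with $m$-bit messages by an $s$-round proof needs prover messages of $\Theta(m^{\lceil r/s\rceil})$ bits, even if it uses private coins. Hence the round reduction of Babai and Moran is optimal for all fixed $r$ and $s$, and saving a single round squares the message length.
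\end{abstract}

\section{Introduction}

A Marginal MAP problem asks for the decision that maximizes a sum over exponentially many scenarios. In many applications the decision maker acts, observes part of the scenario, and acts again. Maximization and summation then alternate, and we obtain a \emph{multi-stage} Marginal MAP problem. Stochastic satisfiability \cite{Papa85}, finite-horizon planning under partial observation, and the best acceptance probability of an interactive proof all have this form.

Xue, Li, Ermon, Gomes and Selman \cite{Xue16} showed that one stage can be handled by an NP oracle. Building on counting by hashing \cite{Stock83,Ermon13}, their algorithm $\xormmap$ obtains a constant factor approximation by optimizing jointly over $O(m+\log n)$ \emph{replicates} of the model, each subject to random parity constraints. Here $m$ and $n$ are the numbers of decision and summation variables. Fremont, Rabe and Seshia \cite{Fremont17} reach relative error $\varepsilon$ with $O(m/\varepsilon)$ replicates, and later solvers use replication for counting constraints and for several objectives \cite{Li24,Li26}. The replicates are the main price of this approach. Xue et al.\ observe that their construction needs at least two, and they give three variants that lower the count. How many are really needed, and how does the price grow when stages are composed?

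Earlier work on several stages comes from two directions. Sample Average Approximation (SAA) replaces the sums by a random scenario tree. For additive error $\varepsilon$ and $r$ stages, the standard tree has on the order of $(m/\varepsilon^2)^r$ leaves \cite{Shapiro06}. Multilevel Monte Carlo methods avoid the compounding of $\varepsilon$ for nested expectations under regularity conditions \cite{Syed23,Sen26}, but sampling gives no multiplicative guarantee when the scenarios that matter are rare.

The second direction is the theory of interactive proofs, where a constant number of rounds can be collapsed at polynomial cost \cite{BM88,GS86}. Nesting these ideas gives relative error $\varepsilon$ with on the order of $(m/\varepsilon)^r$ replicates. Several lower bounds are known for black-box simulations. Diehl \cite{Diehl07} proved that turning a Merlin--Arthur game into an Arthur--Merlin game has quadratic overhead; see also \cite{Watson20}. Aiello, Goldwasser and H{\aa}stad \cite{AGH90} separated $f$ rounds from $o(f)$ rounds. Gur and Rothblum \cite{GR17} separated $\Theta(r^2)$ rounds from $r$ rounds for proofs of proximity, and deduced that the Babai--Moran reduction is almost optimal. To our knowledge, neither the trade-off between replicates and accuracy for several stages nor the cost of going from $r$ rounds to $s$ rounds was known.

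We propose $\xortree$, which solves an $r$-stage problem with one optimization query. The optimizer chooses the shape of the scenario tree, and so decides how many replicates each subproblem receives. With $T$ replicates the algorithm achieves, up to lower-order terms, the approximation ratio
\begin{equation}\label{eq:law}
\Pr\left[E_1E_2\cdots E_r\ \ge\ \frac{(m\ln 2)^r}{T}\right],
\end{equation}
where $E_1,\dots,E_r$ are independent exponential variables of mean one (Theorem~\ref{thm:upper}). For $r=1$ it is a form of the powering technique of \cite{Stock83,Fremont17}. For $r\ge2$ it shows that accuracy is paid for essentially once: about $m^r\varepsilon^{-1}\ln^{r-1}(1/\varepsilon)$ replicates give relative error $\varepsilon$.

We show that \eqref{eq:law} is the best possible ratio for any algorithm that treats the model as a black box, even with $2^{o(m)}$ adaptive queries and unlimited computation (Theorem~\ref{thm:lower}). We then show that reducing $r$ stages to $s$ stages forces decisions of $\Theta(m^{\lceil r/s\rceil})$ bits (Theorem~\ref{thm:rounds}). The upper bound here is due to Babai and Moran \cite{BM88}; our contribution is the matching lower bound. All lower bounds are unconditional in the black-box setting. They do not apply to algorithms that exploit the internal structure of the model.

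\section{Preliminaries}

{\bf Problem Definition} For $i=1,\dots,r$, let $\setA_i=\{0,1\}^{m_i}$, $\setX_i=\{0,1\}^{n_i}$ and $\ell_i=\ln|\setA_i|=m_i\ln2$. Let $w$ map each assignment $(a_1,x_1,\dots,a_r,x_r)$ to an integer in $\{0,\dots,W\}$. The \emph{$r$-stage Marginal MAP} problem is to compute
\[
V=\max_{a_1\in\setA_1}\sum_{x_1\in\setX_1}\cdots\max_{a_r\in\setA_r}\sum_{x_r\in\setX_r}w(a_1,x_1,\dots,a_r,x_r).
\]
A \emph{history} at stage $i$ is a tuple $h=(a_1,x_1,\dots,a_{i-1},x_{i-1})$. Put $V(h)=w(h)$ at stage $r+1$. At earlier stages put
\[
Z(h,a)=\sum_{x}V(h,a,x),\qquad V(h)=\max_a Z(h,a).
\]
We omit the empty history. An algorithm \emph{achieves ratio $\alpha$} if on every instance it outputs a number in $[\alpha V,V]$ with probability at least $2/3$.

\medskip\noindent
{\bf Queries and Replicates} A \emph{query with $T$ replicates} is an optimization problem
\[
\max_{u}\ \Psi\bigl(u,\,w(z_1(u)),\dots,w(z_T(u))\bigr).
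\]
The variable $u$ ranges over a finite ordered set. This set and the functions $\Psi,z_1,\dots,z_T$ are chosen freely by the algorithm. The oracle returns the first maximizer and the $T$ values of $w$ used there. A \emph{black-box} algorithm accesses $w$ only through such queries. This covers SAT and integer programming queries that contain $T$ copies of the model and arbitrary other variables and constraints, including those of $\xormmap$ and SAA.

\medskip\noindent
{\bf Policies} A \emph{node} of depth $i$ is a tuple $v=(h,a_i)$, where $h$ is a history at stage $i$. The \emph{edges} leaving $v$ are the tuples $(v,x_i)$, and the \emph{children} of $v$ are the nodes $(v,x_i,a_{i+1})$. A \emph{partial policy} is a set of nodes that is closed under taking ancestors and has at most one node $(h,a)$ for each $h$. A \emph{policy} is a maximal partial policy. A uniformly random policy contains a given partial policy $S$ with probability $\prod_{v\in S}e^{-\ell_{\mathrm{depth}(v)}}$. An assignment \emph{follows} a policy if all nodes on its path belong to the policy.

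\medskip\noindent
{\bf Hashing and Concentration} For a uniformly random affine map $H(\sigma)=A\sigma+b \bmod 2$, the values $H(\sigma)$ are uniform and pairwise independent. Requiring $k$ bits of $H(\sigma)$ to vanish imposes $k$ parity constraints. By Chebyshev's inequality, if the probabilities of pairwise independent events sum to $\mu$, then the probability that none occurs is at most $1/\mu$.

We also use Hoeffding's bounds. If each of $S_1,\dots,S_M$ is an average of $k$ independent $[0,1]$-valued variables and has mean at most $\mu$, then
\begin{equation}\label{eq:hoeff}
\E\max_a S_a\le\mu+\sqrt{\frac{\ln M}{2k}},\qquad \Pr[\max_aS_a\ge\mu+\eta]\le Me^{-2k\eta^2}.
\end{equation}

\medskip\noindent
{\bf Products of Exponentials} Let $E,E_1,E_2,\dots$ be independent exponential variables of mean one. For $q>0$, define
\[
\Phi_j(q)=\Pr[E_1\cdots E_j\ge q].
\]
Thus $\Phi_0(q)=\one[q\le1]$ and $\Phi_j(q)=\E\,\Phi_{j-1}(q/E)$. For $j\ge1$, the function $\Phi_j$ is continuous and decreases strictly from $1$ to $0$.

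\section{XOR\_TREE Algorithm}

Fix the number of replicates $T$ and an error parameter $\delta\in(0,1)$. Set
\[
D=\Bigl\lceil \frac{3r}\delta\Bigr\rceil,\qquad \kappa=\Bigl\lceil\log_2\frac{6T^4}{\delta}\Bigr\rceil,\qquad \beta=\frac{\delta}{2\cdot3^rT},\qquad c=\ln\frac{2^{\kappa+2}D}{\beta}.
\]
Then $c=O(r+\ln(T/\delta))$ and $c>2\ln D$. The algorithm first multiplies $w$ by $D$, so that every nonzero $V(h)$ is an integer of size at least $D$. Definition~\ref{def:provable} and the proofs in this section refer to the scaled instance.

A \emph{claim} is an integer $\theta$ with $1\le\theta\le DW2^{n_1+\dots+n_r}$, which we read as the assertion $V(h)\ge\theta$. A \emph{list} at stage $i$ is a sequence $\sigma=((x_1,\theta_1),\dots,(x_k,\theta_k))$ with $2\le k\le T$, in which each $x_s$ lies in $\setX_i$ and each $\theta_s$ is a claim. We encode the lists as distinct bit strings of a common length. For each stage $i$ and position $u\in\{1,\dots,T\}$, draw an independent random affine map $H_{i,u}$ on these strings, with enough output bits for the test below.

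\begin{defi}\label{def:provable}
Let $h$ be a history at stage $i$, and let $I\subseteq\{1,\dots,T\}$ be a nonempty interval. If $i=r+1$, a claim $\theta$ is \emph{provable at $(h,I)$} when $\theta\le w(h)$. If $i\le r$, it is \emph{provable at $(h,I)$ with action $a$} when some list $\sigma=((x_s,\theta_s))_{s\le k}$ has both of the following properties:
\begin{itemize}
\item $\sigma$ is \emph{supported}: there are disjoint intervals $I_1,\dots,I_k\subseteq I$ such that each $\theta_s$ is provable at $((h,a,x_s),I_s)$.
\item $\sigma$ \emph{passes}: the first $m_i+\kappa+\lceil k\log_2\theta\rceil$ bits of $H_{i,\min I}(\sigma)$ are zero.
\end{itemize}
It is provable at $(h,I)$ if it is provable with some action.
\end{defi}

\begin{algorithm}[t]
Replace $w$ by $Dw$, and sample the maps $H_{i,u}$\;
Query the oracle for the largest claim $\theta$ provable at the empty history with interval $\{1,\dots,T\}$, and for an action $\hat a$ that proves it\;
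Return $\hat V=\theta/D$ and $\hat a$. If no claim is provable, return $0$ and any action.
\caption{$\xortree(w,T,\delta)$}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $q=\frac1T\prod_{i=1}^r(\ell_i+c)$. $\xortree$ makes one query with $T$ replicates. With probability at least $1-\delta$, its output satisfies
\[
(\Phi_r(q)-\delta)\,V\ \le\ \hat V\ \le\ Z(\hat a)\ \le\ V .
\]
\end{thm}

We first explain the idea. The number $Z(h,a)$ counts the pairs $(x,\theta')$ with $\theta'\le V(h,a,x)$. This is the usual embedding of a weighted sum into an unweighted count, as in \cite{Xue16}. There are $Z(h,a)^k$ lists of $k$ true pairs, and each passes with probability about $e^{-\ell_i}\theta^{-k}$. A claim within relative distance $\varepsilon$ of the truth therefore needs a list of length about $\ell_i/\varepsilon$.

If every claim in the tree were this accurate, we would pay $1/\varepsilon$ at each stage. However, in a typical pair $\theta'$ is uniform below $V(h,a,x)$, so most claims in a list are far from the truth and cheap to prove. The intervals let the few expensive claims take a larger share of the replicates. In the analysis, a pair that needs $\tau$ replicates gets weight $e^{-\eta\tau}=\Pr[\tau\le E/\eta]$. This is how each stage contributes one exponential variable.

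\begin{lem}[Soundness]\label{lem:sound}
Let $F(h,I)$ be the number of claims $\theta>V(h)$ that are provable at $(h,I)$. Then $\E F(h,I)\le V(h)/T^3$. Moreover, if $h$ is at stage $i\le r$ and $\theta>Z(h,a)$, then
\begin{equation}\label{eq:sound}
\Pr[\theta\text{ is provable at }(h,I)\text{ with action }a]\le eT\,2^{-m_i-\kappa}\bigl(Z(h,a)/\theta\bigr)^2 .
\end{equation}
\end{lem}

\begin{proof}
We use backward induction on the stage. At stage $r+1$ we have $F=0$. For $i\le r$, fix $a$ and write $Z=Z(h,a)$. Call a pair $(x,\theta')$ true if $\theta'\le V(h,a,x)$, and false otherwise. There are exactly $Z$ true pairs.

For an interval $J$, let $F_J=\sum_xF((h,a,x),J)$ count the false pairs provable within $J$. By induction, $\E F_J\le Z/T^3$. The variable $F_J$ depends only on the maps $H_{i',u}$ with $i'>i$ and $u\in J$, so disjoint intervals give independent variables.

Classify the supported lists of length $k$ by their set $S$ of false positions. Their number is at most
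\[
\sum_{S\subseteq\{1,\dots,k\}}Z^{k-|S|}\sum_{(J_s)_{s\in S}\text{ disjoint}}\ \prod_{s\in S}F_{J_s}.
\]
There are at most $T^2$ intervals, so the expectation is at most $Z^k(1+1/T)^k\le eZ^k$. Independently of the maps at later stages, each list passes with probability at most $2^{-m_i-\kappa}\theta^{-k}$. Summing over $2\le k\le T$ gives \eqref{eq:sound}.

Now sum \eqref{eq:sound} over all $a$ and all $\theta>V(h)$. Since $V(h)$ is an integer, $\sum_{\theta>V(h)}V(h)^2/\theta^2\le V(h)$. Hence $\E F(h,I)\le eT2^{-\kappa}V(h)\le V(h)/T^3$.
\end{proof}

For completeness, put $\lambda_i=\ell_i+c$ and $L_i=\lambda_i\cdots\lambda_r$, with $L_{r+1}=1$. Let $j=r-i+1$ be the number of stages remaining at stage $i$, and define
\[
f_i(t)=\Phi_j(L_i/t)-2j/D\qquad(t>0).
\]
The function $f_i$ is nondecreasing and right-continuous. Also $f_i(t)\le0$ for $t<1$. This is clear for $j=0$, and for $j\ge1$ it follows from $\Phi_j(L_i)\le\sum_{i'\ge i}e^{-\lambda_{i'}}\le j/D$.

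\begin{lem}[Completeness]\label{lem:complete}
Let $h$ be a history at stage $i$, let $t\in[1,T]$ be real, and let $|I|\ge\lfloor t\rfloor$. Each claim $\theta\le f_i(t)V(h)$ is provable at $(h,I)$ with probability at least $1-3^j\beta t$.
\end{lem}

\begin{proof}
We again use backward induction, and stage $r+1$ is immediate. For $i\le r$, choose $a$ with $Z(h,a)=V(h)$, and put $\eta=\lambda_i/t$.

For a pair $p=(x,\theta')$, let $\tau(p)$ be the least $t'$ with $\theta'\le f_{i+1}(t')V(h,a,x)$, or $\infty$ if there is none. Then $\tau(p)\ge1$. Let $P$ be the set of pairs with $\eta\tau(p)\le\ln D$, and let
\[
G=\sum_{p\in P}e^{-\eta\tau(p)}.
\]
None of these quantities depends on the hash functions.

\textbf{Claim 1: $G\ge\theta$.} For $t'>0$, the number of pairs with $\tau(p)\le t'$ is at least
\[
\sum_x\lfloor f_{i+1}(t')V(h,a,x)\rfloor\ \ge\ (f_{i+1}(t')-1/D)\,V(h),
\]
because each nonzero $V(h,a,x)$ is at least $D$. Since $e^{-\eta\tau}=\Pr[\tau\le E/\eta]$ and $\Pr[E>\ln D]=1/D$, we get
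\begin{align*}
G&\ge\E\Bigl[\one[E\le\ln D]\cdot\bigl|\{p:\tau(p)\le E/\eta\}\bigr|\Bigr]\ \ge\ \bigl(\E f_{i+1}(E/\eta)-2/D\bigr)V(h)\\
&=\bigl(\Phi_j(\eta L_{i+1})-2j/D\bigr)V(h)=f_i(t)V(h)\ge\theta.
\end{align*}

\textbf{Claim 2: there is a distribution $\pi$ on lists such that each $\sigma=(p_1,\dots,p_k)$ in its support satisfies}
\begin{equation}\label{eq:list}
\sum_s\tau(p_s)\le t,\qquad \pi(\sigma)\le De^{-\lambda_i}\theta^{-k}.
\end{equation}
Draw pairs independently from $P$ with probabilities $e^{-\eta\tau(p)}/G$, and stop as soon as $\eta\sum_s\tau(p_s)\ge\lambda_i-\ln D$. Each step adds at most $\ln D$, so the final sum lies in $[\lambda_i-\ln D,\lambda_i]$. This gives the first inequality, and hence $k\le T$. It also gives $k\ge2$, because $\lambda_i>2\ln D$. The second inequality follows from $\pi(\sigma)=G^{-k}e^{-\eta\sum_s\tau(p_s)}$ and Claim 1.

We now finish the induction. For each list in the support of $\pi$, assign consecutive subintervals of $I$ of lengths $\lfloor\tau(p_s)\rfloor$ to its pairs. They fit by \eqref{eq:list}. By induction and a union bound, the list is unsupported with probability at most $3^{j-1}\beta t$. By Markov's inequality, the supported lists have $\pi$-mass at least $1/2$, except with probability $2\cdot3^{j-1}\beta t$.

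Fix the maps at later stages so that this holds. By \eqref{eq:list}, a list $\sigma$ passes with probability at least
\[
2^{-m_i-\kappa-1}\theta^{-k}\ \ge\ \frac{e^{c}}{2^{\kappa+1}D}\,\pi(\sigma)=\frac{2\pi(\sigma)}{\beta}.
\]
These events are pairwise independent, and over the supported lists their probabilities sum to at least $1/\beta$. So some supported list passes, except with probability $\beta$. The total failure probability is at most $2\cdot3^{j-1}\beta t+\beta\le3^j\beta t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If a claim is provable with action $a$, then so is every smaller claim. Apply \eqref{eq:sound} to $\theta=Z(a)+1$ and sum over $a$. The probability that the returned claim exceeds $Z(\hat a)$ is then at most $eT2^{-\kappa}\le\delta/2$.

For the other inequality, we may assume $V>0$ and $\Phi_r(q)>\delta$. Then
\[
\lfloor f_1(T)V\rfloor\ge\bigl(\Phi_r(q)-(2r+1)/D\bigr)V\ge(\Phi_r(q)-\delta)V>0.
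\]
By Lemma~\ref{lem:complete}, this claim is provable except with probability $3^r\beta T=\delta/2$.

Finally, unfolding Definition~\ref{def:provable} gives a tree of depth $r$ whose leaves have disjoint intervals. Let the query variable describe this tree, and let the leaf with interval $I$ use replicate number $\min I$. The objective is the claim at the root if all conditions hold, and $0$ otherwise. This is a query with $T$ replicates.
\end{proof}

\noindent{\bf Implementation} The tree has at most $(r+1)T$ vertices, and there are $rT$ hash functions. The query therefore consists of $T$ copies of $w$ and a circuit of size polynomial in $T$, $r$, the number of variables, $\log W$ and $\log(1/\delta)$. It can be written down in polynomial time.

\section{The Number of Replicates Is Optimal}

\subsection{Lower Bound}

\begin{thm}\label{thm:lower}
Let $Q,T\ge1$, $\delta\in(0,1)$ and $c'=\ln(200rT)$. Suppose that the numbers
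\[
\lambda_1=\ell_1-\ln Q-c',\qquad\lambda_i=\ell_i-c'\quad(2\le i\le r)
\]
are positive, and that $2^{n_i}\ge36\,\ell_i(rT/\delta)^2$ for all $i$. Let $q=\frac1T\prod_i\lambda_i$. No black-box algorithm making $Q$ adaptive queries with $T$ replicates each achieves ratio $\Phi_r(q)+\delta$, even for $0/1$-valued $w$. Nor can such an algorithm find, with probability $2/3$ on every instance, an action $\hat a$ with $Z(\hat a)\ge(\Phi_r(q)+\delta)V$.
\end{thm}

In this section $\lambda_i$ and $q$ are as in Theorem~\ref{thm:lower}. A \emph{row} is the restriction of $w$ to one value of $a_1$. Let $p=1/(2T)$, and give each assignment $z$ in the row an independent \emph{mask} bit $B(z)$ with mean $p$. We use two distributions on rows.
\begin{itemize}
\item \emph{Background rows} $\nu$. Give every edge $e$ an independent exponential variable $E_e$. Set $w(z)=B(z)$ if the product of the $r$ variables on the path of $z$ is at least $q$, and $w(z)=0$ otherwise.
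\item \emph{Planted rows} $\mu$. Draw a uniformly random policy $y$ that starts with $a_1$. Set $w(z)=B(z)$ if $z$ follows $y$, and $w(z)=0$ otherwise.
\end{itemize}

A background row is worth about $\Phi_r(q)$ times as much as a planted row. Nevertheless, any $T$ entries of a planted row can be imitated in a background row by raising the variables $E_e$ on their paths. This costs probability $e^{-\lambda_i}$ at each node of depth $i$, and the $e^{\ell_i}$ available actions make up for that cost. The shape of the tree does not matter; only its number of leaves does. The next lemma makes this precise with a second moment argument, in the spirit of \cite{MNSZ22}.

\begin{lem}\label{lem:dominate}
Every DNF formula $\varphi$ in the entries of a row, with at most $T$ literals per term, satisfies $\Pr_\mu[\varphi]\le2e^{\lambda_1+1}\Pr_\nu[\varphi]$.
\end{lem}

\begin{proof}
Discard contradictory terms, and obtain $\varphi^+$ by deleting all negative literals. Clearly $\Pr_\mu[\varphi]\le\Pr_\mu[\varphi^+]$, so the following two claims suffice.

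\textbf{Claim 1: $\Pr_\nu[\varphi^+]\le2\Pr_\nu[\varphi]$.} Condition on the exponential variables. The entries are now independent, and each is $1$ with probability at most $p$. Order the terms, fix one, and condition on its positive literals being true. Consider two events: no earlier term has all its positive literals true, and the negative literals of the fixed term are true. Both are decreasing in the remaining entries, and the second has probability at least $(1-p)^T\ge1/2$. By Harris's inequality \cite{Harris60}, decreasing events of independent bits are positively correlated. So, given that a term is the first whose positive literals hold, the whole term holds with probability at least $1/2$. Sum over the terms.

\textbf{Claim 2: $\Pr_\mu[\varphi^+]\le e^{\lambda_1+1}\Pr_\nu[\varphi^+]$.} We may assume that $\varphi^+$ has no empty term. Fix the same mask in both distributions, and let $Y$ be the set of policies whose planted row satisfies $\varphi^+$. We may assume $Y\neq\emptyset$. For $y\in Y$, choose a satisfied term $C_y$. It is a set of at most $T$ assignments, each of which follows $y$ and has mask bit $1$. Let $N_y$ be the set of nodes on their paths, so $|N_y|\le rT$.

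Write $t(v)$ and $t(e)$ for the number of these paths through a node $v$ or an edge $e$. If $e$ leaves a node $v\in N_y$ of depth $i$, put
\[
g_y(e)=\lambda_i\,t(e)/t(v).
\]
Put $g_y(e)=0$ on all other edges. The values $g_y(e)$ on the edges leaving $v\in N_y$ sum to $\lambda_i$. Because $y$ is a policy, all paths of $C_y$ through an edge continue to the same next node. The product of $g_y$ along a path of $C_y$ therefore telescopes to $\prod_i\lambda_i/|C_y|\ge q$. Consequently, the background row satisfies $\varphi^+$ whenever
\[
X_y=\prod_e \exp(g_y(e))\,\one[E_e\ge g_y(e)]
\]
is positive. We have $\E X_y=1$, and for $y,y'\in Y$,
\[
\E X_yX_{y'}=\exp\Bigl(\sum_e\min\{g_y(e),g_{y'}(e)\}\Bigr)\le\prod_{v\in N_y\cap y'}e^{\lambda_{\mathrm{depth}(v)}}.
\]
Fix $y$, and average the right side over all policies $y'$ that start with $a_1$. The set $N_y\cap y'$ is a partial policy $S\subseteq N_y$ that contains $a_1$. Summing over $S$, with $\Pr[N_y\cap y'=S]\le\Pr[S\subseteq y']$, bounds the average by
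\[
e^{\lambda_1}\prod_{v\in N_y\setminus\{a_1\}}\bigl(1+e^{-c'}\bigr)\le e^{\lambda_1+1}.
\]
Let $X$ be the average of $X_y$ over all policies that start with $a_1$, where $X_y=0$ for $y\notin Y$. Then $\E X=\Pr[y\in Y]$ and $\E X^2\le e^{\lambda_1+1}\Pr[y\in Y]$. Hence
\[
\Pr[X>0]\ge(\E X)^2/\E X^2\ge e^{-\lambda_1-1}\Pr[y\in Y].
\]
Averaging over the mask proves the claim.
\end{proof}

Let $w$ have independent background rows. Choose $a^*\in\setA_1$ uniformly, and obtain $w^+$ by replacing row $a^*$ with an independent planted row. We handle adaptivity with the standard argument that bounds the average sensitivity of a DNF by its width; see \cite{Boppana97}.

\begin{lem}\label{lem:adaptive}
For any deterministic algorithm making $Q$ queries with $T$ replicates, the transcripts on $w$ and $w^+$ differ with probability at most $0.06$.
\end{lem}

\begin{proof}
For binary $w$, each possible answer to a query specifies at most $T$ entries, so we regard it as a term. Order the possible answers by decreasing objective value, breaking ties as the oracle does. The oracle returns the first satisfied term. Let $S(w)$ be the set of rows mentioned by the terms returned on $w$. Then $|S(w)|\le QT$.

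Fix $w$ and $a^*\notin S(w)$. Take the disjunction of all terms that precede the returned term in any query asked on $w$, and substitute the entries outside row $a^*$. This gives a DNF $\varphi$ of width at most $T$. The returned terms do not mention row $a^*$. Hence a replacement for this row changes the transcript if and only if it satisfies $\varphi$.

Let $w'$ be obtained by replacing row $a^*$ with a fresh background row. If $a^*\notin S(w)$ and the transcript changes, the first changed answer is a term that holds on $w'$ but not on $w$. So $a^*\in S(w')$. Each of $w$ and $w'$ is independent of $a^*$. By Lemma~\ref{lem:dominate}, the transcripts on $w$ and $w^+$ differ with probability at most
\[
\Pr[a^*\in S(w)]+2e^{\lambda_1+1}\Pr[a^*\in S(w')]\le4e^{\lambda_1+1}QTe^{-\ell_1}\le\frac{4e}{200}<0.06.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:values}
Let $U=p\,2^{n_1+\dots+n_r}$. With probability at least $0.99$, every row of $w$ has $Z(a)\le(\Phi_r(q)+\delta/3)U$, and the planted row of $w^+$ has $Z(a^*)\ge(1-\delta/3)U$.
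\end{lem}

The proof is a concentration argument and is given in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\alpha=\Phi_r(q)+\delta$ is at most $1$. Then $\alpha(1-\delta/3)\ge\Phi_r(q)+2\delta/3$. By Lemma~\ref{lem:values}, an algorithm with ratio $\alpha$ outputs at least $(\Phi_r(q)+2\delta/3)U$ with probability at least $2/3-0.01$ on $w^+$, and with probability at most $1/3+0.01$ on $w$. This contradicts Lemma~\ref{lem:adaptive}, applied to each setting of the algorithm's coins.

Likewise, an algorithm that finds a good action outputs $a^*$ on $w^+$ with probability at least $2/3-0.01$. On $w$ it does so with probability at most $e^{-\ell_1}\le1/200$, which is again a contradiction.
\end{proof}

\subsection{The Exact Number of Replicates}

Theorems~\ref{thm:upper} and~\ref{thm:lower} differ only in $\delta$ and in the additive corrections to the $\ell_i$. Together they give the following statement, whose short proof is in the appendix.

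\begin{crl}\label{crl:law}
Let $m_i=n_i=m\to\infty$, and let $T^*(\alpha)$ be the least number of replicates per query with which a black-box algorithm achieves ratio $\alpha$. Whether one query or $2^{o(m)}$ adaptive queries are allowed, the following hold.
\begin{enumerate}
\item[(i)] For fixed $r$ and $\alpha\in(0,1)$,
\[
T^*(\alpha)\sim\frac{(m\ln2)^r}{\Phi_r^{-1}(\alpha)}.
\]
\item[(ii)] For fixed $r$, and $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(m)$,
\[
T^*(1-\varepsilon)\sim\frac{(m\ln2)^r\,\ln^{r-1}(1/\varepsilon)}{(r-1)!\;\varepsilon}.
\]
\item[(iii)] For fixed $\alpha\in(0,1)$, and $r\to\infty$ with $r\ln m=o(m)$,
\[
T^*(\alpha)^{1/r}\sim e^{\gamma}m\ln2\approx1.23\,m,
\]
where $\gamma$ is Euler's constant.
\end{enumerate}
\end{crl}

\section{Extension to Removing Only Some Stages}

An NP query removes all alternation. We now ask what it costs to reduce $r$ stages to $s$ stages. The relevant resource is the number of decision variables, and we allow the new model to contain exponentially many copies of the old one. We state the result for interactive proofs, which makes the lower bound stronger because the verifier may hide its coins.

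For $w:(\{0,1\}^m)^{2r-1}\to\{0,1\}$, let
\[
\mathrm{val}(w)=\max_{a_1}\E_{x_1}\cdots\E_{x_{r-1}}\max_{a_r}w(a_1,x_1,\dots,x_{r-1},a_r),
\]
where the challenges $x_i$ are uniform. In an \emph{$s$-round protocol}, a verifier with private coins reads at most $t$ entries of $w$, adaptively and at any time. In round $j$ it sends an arbitrary message, and a prover who knows $w$ replies with $b_j$ bits. If $\mathrm{val}(w)=1$, some prover must be accepted with probability at least $2/3$. If $\mathrm{val}(w)\le1/3$, no prover may be accepted with probability above $1/3$. When $w$ is the acceptance predicate of an $r$-round public-coin proof, such a protocol is a black-box round reduction.

\begin{thm}\label{thm:rounds}
Fix $r,s\ge1$. There are constants $c_0,C_0>0$ such that the following hold for all large $m$ and all integers $d_1,\dots,d_s\ge0$.
\begin{itemize}
\item If $\sum_jd_j=r$, there is a public-coin protocol with $t=1$ and $b_j\le C_0m^{d_j}$ for all $j$.
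\item If $\sum_jd_j<r$, there is no protocol with $t\le2^{m/10}$ and $b_j\le c_0m^{d_j+1}$ for all $j$.
\end{itemize}
In particular, for any $1\le t\le2^{m/10}$, the least possible value of $\max_jb_j$ is $\Theta(m^{\lceil r/s\rceil})$.
\end{thm}

The first item is the construction of Babai and Moran \cite{BM88}, which we recall in the appendix. The last assertion follows by splitting $r$ evenly in the first item and taking all $d_j=\lceil r/s\rceil-1$ in the second.

For the second item, we let a cheating prover imitate an honest prover who holds a random winning policy. A reply of $c_0m^{d+1}$ bits commits him to only about $c_0m^d$ nodes of that policy. As in Section 4, he can steer his commitments into regions where a false instance looks true, provided that he needs luck on at most a small multiple of $m$ edges per node. One reply then advances his exposed commitments by at most $d$ levels. If $\sum_jd_j<r$, they never reach the last level.

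We make commitments precise with the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW17}, adapted to policies. Suppose every action has $m$ bits. A \emph{state} $(Y,C)$ consists of a partial policy $C$ and a nonempty set $Y$ of policies containing $C$. It is \emph{$\zeta$-spread} if
\[
\Pr_{y\in Y}[S\subseteq y]\le2^{-\zeta m|S\setminus C|}\qquad\text{for every partial policy }S\supseteq C.
\]

\begin{lem}\label{lem:partition}
Let $(Y,C)$ be $\zeta$-spread, let $0<\zeta'<\zeta$, and let $f:Y\to\{0,1\}^b$. Then $Y$ can be partitioned into $\zeta'$-spread states $(Y',C')$, with $C'\supseteq C$ and $f$ constant on each $Y'$. For every $u>0$, the parts with $|C'\setminus C|>\frac{b+u}{(\zeta-\zeta')m}$ cover at most a $2^{-u}$ fraction of $Y$.
\end{lem}

\begin{proof}
Treat each fiber $R$ of $f$ separately. Take an inclusion-maximal partial policy $C'\supseteq C$ that is contained in at least a $2^{-\zeta'm|C'\setminus C|}$ fraction of $R$. One exists because $C$ qualifies. Let $Y'$ consist of the members of $R$ that contain $C'$. By maximality, $(Y',C')$ is $\zeta'$-spread. Remove $Y'$ from $R$, and repeat until $R$ is empty.

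With $k=|C'\setminus C|$, we have $|R|2^{-\zeta'mk}\le|Y'|\le|Y|2^{-\zeta mk}$. So a part above the stated bound is produced only when $|R|<2^{-b-u}|Y|$. Sum over the at most $2^b$ fibers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}, second item]
We let the last move be a pair $(a_r,\xi)$ of $m$-bit strings, and we assume $t\le2^{m/4}$. Replacing $m$ by $\lfloor m/2\rfloor$ and padding the moves then gives the theorem, with a smaller $c_0$. Policies specify $a_1,\dots,a_r$ but not $\xi$. The entries of $w$ are indexed by pairs $(v,\xi)$, where $v$ is a node of depth $r$. We may assume that the verifier never reads an entry twice. Put
\[
\rho=\frac1{6r},\qquad K=\frac{m}{4\log_2(1/\rho)},\qquad\zeta_j=1-\frac j{2s},\qquad\bar d_j=d_1+\dots+d_j .
\]
Choose $c_0$ with $4sc_0<(K/m)^r$, and suppose that a protocol exists.

\textbf{The instances.} Draw independent mask bits $B(v,\xi)$ with mean $2^{-m/2}$. For a partial policy $C$, let $w_C(v,\xi)=B(v,\xi)\one[v\in C]$. With probability $1-o(1)$, every $v$ has some $\xi$ with $B(v,\xi)=1$. In that case $\mathrm{val}(w_y)=1$ for every policy $y$.

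Independently, put each edge leaving a node of depth less than $r$ into a set $\setL$ of \emph{lucky} edges with probability $\rho$. Let $w^{\setL}(v,\xi)=B(v,\xi)$ if the path to $v$ contains a lucky edge, and $0$ otherwise. By \eqref{eq:hoeff}, with probability $1-o(1)$ at most a $2\rho$ fraction of the edges leaving any node is lucky. In that case $\mathrm{val}(w^{\setL})\le2\rho r=1/3$.

\textbf{The simulated honest run.} Fix a deterministic prover for each input, one that is accepted with probability at least $2/3$ if the input has value $1$. Draw $B$, the verifier's coins, and a uniform policy $y$. Start from the $1$-spread state $(Y_0,C_0)$ consisting of all policies and $C_0=\emptyset$.

In round $j$, let $f(y')$ be the reply of the prover for $w_{y'}$ to the verifier's messages so far. Partition $Y_{j-1}$ by Lemma~\ref{lem:partition} with $\zeta=\zeta_{j-1}$ and $\zeta'=\zeta_j$, using a fixed rule to break ties. Let $(Y_j,C_j)$ be the part containing $y$, and send $f(y)$. Throughout the run, answer the verifier's reads from $w_C$, where $C$ is the current partial policy.

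Let $\Gamma_j$ record $B$, the coins, and the states up to round $j$. It determines everything the verifier does before the next reply. Given $\Gamma_j$, the policy $y$ is uniform on $Y_j$. Call round $j$ \emph{small} if $|C_j\setminus C_{j-1}|<K^{d_j}$. Call the run \emph{clean} if every entry $(v,\xi)$ that is read and has $B(v,\xi)=1$ has $v$ in the current partial policy.

\textbf{Claim 1: with probability at least $2/3-o(1)$, the run accepts, is clean, and has only small rounds.}
Take $u=c_0m$ in Lemma~\ref{lem:partition}. With probability $1-o(1)$, each round $j$ adds at most $4sc_0m^{d_j}<K^{d_j}$ nodes.

Given $\Gamma_j$, a fixed node outside $C_j$ lies in $y$ with probability at most $2^{-m/2}$, by spreadness. So, except with probability $t2^{-m/2}$, no read concerns a node of $y$ outside the current partial policy. When there is no such read, the simulated run equals the true honest run on $w_y$.

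The true run accepts with probability at least $2/3-o(1)$. Given $y$, it is independent of the mask bits at nodes outside $y$. It therefore reads such an entry with mask bit $1$ with probability at most $t2^{-m/2}=o(1)$. This proves the claim.

\textbf{Forced edges.} We define edge sets $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_s$ from the states. If round $j$ is not small, put $U_j=U_{j-1}$. Otherwise call the nodes of $C_j\setminus C_{j-1}$ \emph{new}. Descendants in $C_j$ of new nodes are new.

Consider a new node of depth $i$, where $\bar d_{j-1}<i\le\bar d_j+1$. Call it \emph{heavy} if it has at least $K^{\bar d_j+1-i}$ descendants of depth $\bar d_j+1$ in $C_j$, counting a node as its own descendant. Call it \emph{light} otherwise. Obtain $U_j$ from $U_{j-1}$ by adding the edge from each light node to each of its heavy children. A light node has fewer than $K$ heavy children. The added edges leave new nodes, so none of them is in $U_{j-1}$.

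\textbf{Claim 2: if all rounds are small, the path to each node of $C_j$ of depth greater than $\bar d_j$ contains an edge of $U_j$.}
We use induction on $j$, the case $j=0$ being vacuous. It suffices to consider a node $v$ of depth $\bar d_j+1$. Let $v'$ be its ancestor of depth $\bar d_{j-1}+1$. If $v'\in C_{j-1}$, the induction hypothesis applies. Otherwise $v'$ is light, since there are fewer than $K^{d_j}$ new nodes, and $v$ is heavy. Somewhere between them a light node has a heavy child, and that edge is in $U_j$.

\textbf{The cheating prover.} This prover knows $B$ and $\setL$, and maintains a state. In round $j$ he computes the same partition as above, which does not require the verifier's coins. For a part $(Y',C')$, let $U'$ be the set of edges that it would add to $U_{j-1}$. He chooses a part with probability proportional to
\[
|Y'|\,\rho^{-|U'|}\,\one[U'\subseteq\setL],
\]
or arbitrarily if all weights vanish, and sends its reply. For now, the verifier's reads are still answered from $w_C$.

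Let $P_j$ be the law of $(\Gamma_j,\setL)$ in this run. Let $P_j^*$ be the law obtained by drawing $\Gamma_j$ from the simulated honest run, and then drawing $\setL$ conditioned on $U_j\subseteq\setL$.

\textbf{Claim 3: $P_s$ and $P_s^*$ have total variation distance $o(1)$.}
We have $P_0=P_0^*$. By Bayes' rule, the law of the $j$th state under $P_j^*$, given $\Gamma_{j-1}$ and $\setL$, is exactly the cheating prover's rule. It therefore suffices to show that, uniformly in $\Gamma_{j-1}$, the conditional laws of $\setL$ under $P_j^*$ and $P_{j-1}^*$ are within $o(1)$.

The density of the former with respect to the latter is
\[
\sum_{Y'}\frac{|Y'|}{|Y_{j-1}|}\,\rho^{-|U'|}\,\one[U'\subseteq\setL].
\]
Its second moment is $\E\rho^{-|U'\cap U''|}$, where $(Y',C')$ and $(Y'',C'')$ are independent parts drawn in proportion to their sizes. Fix the first part. If it does not give a small round, then $U'=\emptyset$ and the expectation is $1$. Otherwise put $S=C'\cap C''$, and note that $|U'\cap U''|\le K|S\setminus C_{j-1}|$. By spreadness, a given value of $S$ occurs with probability at most $2^{-m|S\setminus C_{j-1}|/2}$. Since $\rho^{-K}=2^{m/4}$,
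\[
\E\rho^{-|U'\cap U''|}\le\sum_{C_{j-1}\subseteq S\subseteq C'}2^{-m|S\setminus C_{j-1}|/4}\le\bigl(1+2^{-m/4}\bigr)^{K^{d_j}}=1+o(1).
\]
By Cauchy--Schwarz, the two laws are within $o(1)$. Summing over the $s$ rounds proves the claim.

By Claims 1 and 3, with probability at least $2/3-o(1)$ the cheating run accepts, is clean, has only small rounds, and satisfies $U_s\subseteq\setL$. In such a run, every answer agrees with $w^{\setL}$. Indeed, if the mask bit is $0$, both values are $0$. If it is $1$, the node lies in the current $C_j$ and has depth $r>\bar d_j$. Its path is then lucky by Claim 2, and both values are $1$.

Hence the cheating prover is accepted with probability at least $2/3-o(1)$ when the verifier actually reads $w^{\setL}$. Soundness bounds this probability by $1/3+o(1)$, a contradiction.
\end{proof}

\section{Conclusion}

We determined the number of replicates that an NP oracle needs for multi-stage Marginal MAP. Each stage multiplies this number by roughly the logarithm of its number of decisions, while the accuracy enters through a quantile of a product of exponential variables. $\xortree$ attains the bound with one query, and $2^{o(m)}$ adaptive queries do no better. When only some stages are removed, merging consecutive stages is optimal up to constant factors. Any further saving must use the structure of the model.

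\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:values}}

Normalize values by replacing every sum with an average. Let $\eta=p\delta/(3r)$, so that $2^{n_i}\ge\ell_i/\eta^2$. Consider a history $h$ of $w$ with $j$ stages remaining. Condition on the exponential variables along $h$, and let $u$ be their product. We claim that the expected normalized value at $h$ is at most $p\,\Phi_j(q/u)+j\eta$.

For $j=0$ this is the definition of $w$. For $j\ge1$ and a fixed action $a$, the normalized values at the histories $(h,a,x)$ are independent and lie in $[0,1]$. By induction, each has mean at most
\[
p\,\E\Phi_{j-1}\bigl(q/(uE)\bigr)+(j-1)\eta=p\,\Phi_j(q/u)+(j-1)\eta .
\]
The first bound in \eqref{eq:hoeff} completes the induction.

At the first stage, use the second bound in \eqref{eq:hoeff} instead. Some row has normalized value above $p\,\Phi_r(q)+r\eta$ with probability at most $e^{\ell_1-2\ell_1}\le1/200$. In the planted row, following $y$ yields an average of at least $2^{n_1}$ independent bits of mean $p$. This average is below $p-r\eta$ with probability at most $e^{-2\ell_1}\le1/200$. Since $r\eta=p\delta/3$, the lemma follows. \qed

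\subsection*{Proof of Corollary~\ref{crl:law}}

In each case below, $r+\ln(T/\delta)=o(m)$. So $c$, $c'$ and $\ln Q$ are $o(m)$, and the hypotheses of Theorem~\ref{thm:lower} hold for large $m$. In both theorems, $q=((1+o(1))m\ln2)^r/T$. A lower bound for $T$ replicates also covers fewer replicates. Fix a small $\eta>0$.

For (i), take $T\sim(1\pm\eta)(m\ln2)^r/\Phi_r^{-1}(\alpha)$, and let $\delta$ be a small enough constant. Since $\Phi_r$ is continuous and strictly decreasing, ratio $\alpha$ is achievable with the plus sign and impossible with the minus sign.

For (ii), we first show that
\begin{equation}\label{eq:tail}
1-\Phi_r(q)\sim\frac{q\ln^{r-1}(1/q)}{(r-1)!}\qquad(q\to0).
\end{equation}
For $q\le u^r$, the set of points of $[0,u]^r$ whose product is below $q$ has volume
\[
v_u(q)=q\sum_{k<r}\frac{\ln^k(u^r/q)}{k!}.
\]
Each $E_i$ is at least the uniform variable $1-e^{-E_i}$, and it has density at least $e^{-u}$ on $[0,u]$. Hence $e^{-ru}v_u(q)\le1-\Phi_r(q)\le v_1(q)$. Let $q\to0$ and then $u\to0$ to obtain \eqref{eq:tail}. Now take $\delta=\varepsilon^2$, and let $T$ be asymptotic to $1\pm\eta$ times the expression in (ii). By \eqref{eq:tail}, $1-\Phi_r(q)\sim\varepsilon/(1\pm\eta)$, and the two theorems give the claim.

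For (iii), take $T\sim((1\pm\eta)e^\gamma m\ln2)^r$, and let $\delta$ be a small constant. Then $\frac1r\ln q\to-\gamma-\ln(1\pm\eta)$. Since $\E\ln E=-\gamma$, the law of large numbers shows that $\Phi_r(q)$ tends to $1$ with the plus sign and to $0$ with the minus sign. \qed

\subsection*{Proof of the First Item of Theorem~\ref{thm:rounds}}

Split the $r$ moves into consecutive groups of sizes $d_1,\dots,d_s$, and let $k=18r^2m$. Empty groups need no communication. For a group of $d\ge1$ moves, the verifier sends a complete $k$-ary tree of depth $d-1$, with independent uniform challenges on its edges. The prover labels each vertex with an action, which takes $O(k^{d-1}m)=O(m^d)$ bits. The verifier appends a uniformly random root-to-leaf path to the history, and draws the next challenge unless the game has ended. At the end it reads the resulting entry of $w$. It accepts with probability $2/3$ if the entry is $1$, and rejects otherwise.

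If $\mathrm{val}(w)=1$, a winning policy always reaches a $1$. In general, proceed by backward induction over the moves. At an inner vertex of a tree, the value of each action is an average of $k$ independent values in $[0,1]$. By \eqref{eq:hoeff}, seeing the tree before acting gains the prover at most $\sqrt{m\ln2/(2k)}\le1/(6r)$ in expectation at that level. So he reaches a $1$ with probability at most $\mathrm{val}(w)+1/6$. If $\mathrm{val}(w)\le1/3$, he is accepted with probability at most $1/3$. \qed

\end{document}
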